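\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Li}{\mathrm{Li}_2}

\title{Monotone Submodular Functions:\\ Peaks, Valleys, and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the ratio $1-1/e$ for monotone submodular maximization is a
barrier for two-player communication. Suppose that one player holds the
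function and the other holds a matroid constraint, or that each holds a
monotone submodular function and the sum is to be maximized subject to a
cardinality constraint. In both cases, for every fixed $\eps>0$, a randomized
$(1-1/e+\eps)$-approximation on $n$ elements requires $2^{\Omega(n)}$ bits.
For submodular welfare with a sufficiently large constant number of bidders,
we prove the same lower bound at ratio $0.782$; the previous ratio was about
$0.816$. All three results come from a construction of submodular functions
with exponentially many overlapping peaks and valleys, each chosen
independently.
\end{abstract}

\section{Introduction}

A monotone submodular function can be maximized over a matroid to within a
factor of $1-1/e$, by approximately optimizing its multilinear extension and
then rounding \cite{vondrak08,ccpv11}. In his survey of this method, Dughmi
\cite{dughmi} presents the multilinear extension as a compromise. The natural
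relaxation for maximization is the concave closure, and it is abandoned
because it is hard to evaluate. One may ask what the compromise costs. Would
we do better if we could evaluate the concave closure, or indeed ask anything
we like about the function?

The classical lower bounds do not answer this. They say that $1-1/e$ is
optimal when only values can be queried \cite{nw78}, or when computation is
limited \cite{feige98}. Stronger access can in fact help. With demand queries,
which amount to optimizing over the concave closure, the ratio rises to $8/9$
under a cardinality constraint \cite{bdo12}, and it exceeds $1-1/e$ for
welfare maximization \cite{fv10}. The standard way to treat all kinds of
access at once is communication complexity \cite{ns06}: the input is divided
among players of unlimited power, and we count the bits they exchange. Lower
bounds in this model require submodular functions that encode exponentially
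many independent bits, each with a large effect on the optimum. The best
construction we know of is due to Dobzinski and Vondr\'ak \cite{dv13}, and it
stops short of $1-1/e$.

\paragraph{Contributions}
We show that $1-1/e$ is the exact threshold for communication as soon as the
input is split in two. Throughout, functions are normalized, monotone and
submodular, protocols may be randomized, and $\eps>0$ is fixed.
\begin{itemize}
\item If one player holds a function and the other a matroid, a
  $(1-1/e+\eps)$-approximation requires $2^{\Omega(n)}$ bits (Theorem
  \ref{thm:matroid}). The algorithm of \cite{vondrak08,ccpv11} is therefore
  optimal for every pair of separate oracles, with polynomially long answers,
  for the function and the matroid.
\item The same holds if each of two players holds a function, and they wish to
  maximize the sum subject to a public cardinality constraint (Theorem
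  \ref{thm:sum}). This determines the approximability of combinatorial public
  projects with polynomial communication, for every number of players from two
  up. The previous lower bound was at ratio $3/4$ \cite{dv13}.
\item For a sufficiently large constant number of bidders, a
  $0.782$-approximation to submodular welfare requires $2^{\Omega(n)}$ bits
  (Theorem \ref{thm:welfare}). The previous lower bound was at ratio
  $1-\frac{1}{2e}\approx 0.816$ \cite{dv13}. Ours matches the integrality gap
  example of Feige and Vondr\'ak \cite{fv10} for the configuration LP. Unlike
  the first two results, it is not known to be tight.
\end{itemize}
The main tool is Theorem \ref{thm:gluing}. It takes exponentially many nearly
disjoint sets, lets us prescribe how a function behaves on each, and glues the
prescriptions into one exactly submodular function. The reductions from set
disjointness follow the pattern of \cite{ns06,dv13}.

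\section{Preliminaries}

\subsection{Submodular Functions and Extensions}

The ground set is $X$, with $|X|=n$. We identify a set with its indicator
vector, and write $x(A)=\sum_{i\in A}x_i$ for $x\in[0,1]^X$. A function
$f:2^X\to\RR$ is \emph{normalized} if $f(\emptyset)=0$. It is \emph{monotone}
and \emph{submodular} if, for all $S\sse X$ and distinct $i,j\notin S$,
\begin{equation}\label{eq:local}
  f(S+i)\geq f(S)
  \qquad\text{and}\qquad
  f(S+i)+f(S+j)\geq f(S)+f(S+i+j).
\end{equation}
We call a normalized, monotone, submodular function a \emph{valuation}. A
valuation has \emph{curvature at most $c$} if $f(X)-f(X-i)\geq(1-c)f(\set{i})$
for all $i$. Every valuation has curvature at most $1$.

The \emph{concave closure} $f^+(x)$ is the largest expectation of $f$ over
distributions on $2^X$ with marginals $x$. The \emph{multilinear extension}
$F(x)$ is the expectation under the independent distribution with those
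marginals.

\subsection{Protocols and Set Disjointness}

There are $p$ players, each with a private input. They share random coins and
write on a common blackboard. The cost of a protocol is the worst-case number
of bits written. A protocol is an \emph{$\alpha$-approximation} if it always
ends with a feasible solution on the blackboard, whose expected value is at
least $\alpha$ times the optimum.

Consider an algorithm that queries the players' inputs separately, by queries
of any kind. All players can simulate it, so only the answers need to be
written down. A lower bound on communication is thus a lower bound on the
total length of the answers, in every such oracle model.

In \emph{set disjointness}, player $b$ holds a set $T_b\sse T$. It is promised
that the sets are either pairwise disjoint or have an element common to all,
and the players must decide which.

\begin{fact}(\cite{ks92,razborov92,bjks04})\label{fact:disj}
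  For fixed $p\geq2$, solving set disjointness with error probability at most
  $1/3$ requires $\Omega(|T|)$ bits.
\end{fact}

We use this fact in the following form.

\begin{lemma}\label{lem:reduction}
  Fix $p$ and positive constants $\alpha,v_0,v_1$ with $\alpha v_1>v_0$.
  Consider a problem whose objective is the sum, or the minimum, of the
  players' values for a solution, each of which lies in $[0,2]$. Suppose that
  each player $b$ can build an input from $T_b$ alone, so that the optimum is
  at most $v_0$ if the sets are pairwise disjoint and at least $v_1$ if they
  have a common element. Then every $\alpha$-approximation costs
  $\Omega(|T|)-O(1)$ bits.
\end{lemma}
\begin{proof}
  Let $\Delta=(\alpha v_1-v_0)/2$. If there is a common element, the value of
  the output lies in $[0,2p]$ and has mean at least $v_0+2\Delta$. It therefore
  exceeds $v_0+\Delta$ with probability at least $\Delta/(2p)$. In the disjoint
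  case it never exceeds $v_0$. The players tell these outcomes apart by
  announcing their values to within $\Delta/(3p)$, which takes $O(1)$ bits. A
  constant number of repetitions solves set disjointness.
\end{proof}

\subsection{Nearly Disjoint Families}

\begin{definition}
  A family $(A_t)_{t\in T}$ of $k$-element subsets of $X$ is
  \emph{$\eta$-disjoint} if $|A_t\cap A_{t'}|\leq\eta k$ whenever $t\neq t'$.
\end{definition}

Given such a family, we write $A_J=\bigcup_{t\in J}A_t$ for $J\sse T$. We
measure mass in units of $k$:
\[ s(x)=\frac{x(X)}{k},\qquad a_t(x)=\frac{x(A_t)}{k}. \]
An element lying in $d\geq1$ of the sets indexed by $J$ lies in $\binom d2$
pairwise intersections, and $d\leq 1+\binom d2$. Hence
\begin{equation}\label{eq:bonferroni}
  \sum_{t\in J}a_t(x)\leq\frac{x(A_J)}{k}+\binom{|J|}{2}\eta .
\end{equation}
It follows that a point of bounded mass has substantial weight in only
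boundedly many sets, however large the family is.

\begin{lemma}\label{lem:few}
  Let $L\geq1$, $0<\theta\leq1$, $r=\lceil 2L/\theta\rceil$ and
  $\eta\leq r^{-2}$. Fix an $\eta$-disjoint family and a point $x$ with
  $s(x)\leq L$. Then fewer than $r$ indices $t$ have $a_t(x)\geq\theta$, and
  every set $J$ of such indices satisfies
  \[ \sum_{t\in J}a_t(x)\leq\frac{x(A_J)}{k}+\frac{\theta|J|}{4}. \]
\end{lemma}
\begin{proof}
  If there were $r$ such indices, (\ref{eq:bonferroni}) would give
  $2L\leq r\theta\leq L+\frac12$, which is false. For $|J|<r$ we have
  $\binom{|J|}{2}\eta\leq|J|/(2r)\leq\theta|J|/4$.
\end{proof}

Random partitions supply exponentially large families.

\begin{lemma}\label{lem:design}
  Fix $\eta,\theta>0$ and positive integers $p\geq2/\eta$ and $j_0$. There is
  $c_0>0$ such that the following holds for all large $k$, with $|X|=pk$. There
  are partitions $(A_{t,b})_{b\in\ZZ_p}$ of $X$ into $k$-element sets, indexed
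  by $t\in T$ with $|T|\geq e^{c_0k}$, such that:
  \begin{enumerate}
  \item[(a)] For each $b$, the family $(A_{t,b})_{t\in T}$ is $\eta$-disjoint.
  \item[(b)] Any $j\leq j_0$ sets taken from $j$ different partitions have a
    union of size at most \[ \Bigl(p\bigl(1-(1-1/p)^j\bigr)+\theta/2\Bigr)k. \]
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $X=[k]\times\ZZ_p$ and $A_{t,b}=\set{(i,u_t(i)+b):i\in[k]}$, where the
  $u_t(i)$ are independent and uniform in $\ZZ_p$. An intersection in (a) is a
  sum of $k$ independent indicators of mean $1/p\leq\eta/2$. A union in (b) is a
  sum of $k$ independent variables in $[0,p]$, each of mean $p(1-(1-1/p)^j)$. By
  Hoeffding's inequality, each individual requirement fails with probability at
  most $e^{-\eta^2k/2}$ or $e^{-\theta^2k/(2p^2)}$, respectively. There are at
  most $p|T|^2+j_0(p|T|)^{j_0}$ requirements, so a union bound suffices when
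  $|T|=\lceil e^{c_0k}\rceil$ and $c_0$ is small.
\end{proof}

Our lower bounds will be proved for $n=pk$. They extend to all large $n$ by
adding worthless elements.

\section{Peaks and Valleys}\label{sec:construction}

We start from the valuation $1-e^{-s}$, which gives every $k$-element set the
value $1-1/e$. We would like to raise it to nearly $1$ on some members of a
nearly disjoint family, the \emph{peaks}, and lower it to nearly $0$ on the
others, the \emph{valleys}.

Each half of this task has a precedent. Balcan and Harvey \cite{bh18}
construct matroids with many freely chosen valleys. Dobzinski and Vondr\'ak
\cite{dv13} construct functions with many peaks, arranged so that no set is
close to two peaks at once. That arrangement limits how far a peak can rise
above its surroundings. We will instead let a set be close to many peaks and
valleys, and multiply their effects.

\subsection{Profiles}

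We work with smooth functions on $[0,1]^X$, and use the scaled derivative
$\partial_i=k\,\partial/\partial x_i$. Thus $\partial_is=1$, while
$\partial_ia_t$ is $1$ if $i\in A_t$ and $0$ otherwise. If the first
derivatives of a function are nonnegative and its second derivatives are
nonpositive, then integration gives (\ref{eq:local}).

\begin{definition}
  Let $0<\theta<1$. A \emph{$\theta$-profile} is a twice continuously
  differentiable function $w:[0,1]\to[0,\infty)$ such that $w=1$ on
  $[0,\theta]$ and $w'\leq w^2$ on $[0,1]$.
\end{definition}

Suppose each set $A_t$ is assigned a profile $w_t$. We let
\begin{equation}\label{eq:U}
  \varphi_t(a)=\int_0^a\bigl(w_t(y)-1\bigr)\,dy,
  \qquad
  U(x)=s(x)+\sum_{t\in T}\varphi_t\bigl(a_t(x)\bigr).
\end{equation}
The function we are after is $1-e^{-U}$. Its derivatives are
$e^{-U}\partial_iU$ and
$e^{-U}(\partial_j\partial_iU-\partial_iU\,\partial_jU)$. When the sets $A_t$
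are disjoint, these have the right signs. Indeed, for $i,j\in A_t$ we have
$\partial_iU=w_t$ and $\partial_j\partial_iU=w_t'$, and all other second
derivatives of $U$ vanish.

When the sets overlap, two things go wrong. An element of two valleys is
discounted twice, and may get a negative marginal value. A pair of elements
shared by two peaks collects two positive terms $w_t'$, and may violate
submodularity. These violations have constant size. However, at any given
point they involve only a tiny fraction of the elements. This will let us
repair the derivatives while barely changing the values.

\subsection{Gluing Profiles Together}

Fix a finite set $\W$ of $\theta$-profiles and a number $L\geq1$. Let
$r=\lceil4L/\theta\rceil$, and fix an $\eta$-disjoint family with
$\eta\leq r^{-2}$ and profiles $w_t\in\W$. We work on the domain
$\D=\set{x\in[0,1]^X:s(x)\leq L}$. In this subsection, constants and
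$O(\cdot)$ notation depend only on $\W$, $\theta$ and $L$. In particular they
do not depend on $\eta$, $k$, $n$ or $|T|$. We abbreviate $w_t(a_t(x))$ to
$w_t$.

\subsubsection{Two Corrections}

Let $T(i)=\set{t:i\in A_t}$. Fix a smooth $\xi:[0,1]\to[0,1]$ that equals $0$
on $[0,\theta/2]$ and $1$ on $[\theta,1]$. For each element $i$, define three
functions of $x$:
\[
  m_i=\prod_{t\in T(i)}w_t,\qquad
  c_i=m_i-1-\sum_{t\in T(i)}(w_t-1),\qquad
  q_i=\sum_{\substack{\set{t,t'}\sse T(i)\\ t\neq t'}}\xi(a_t)\,\xi(a_{t'}).
\]
Here $m_i$ is what we would like $\partial_iU$ to be, and
$c_i=m_i-\partial_iU$ is the discrepancy. The function $q_i$ detects whether
$i$ lies in two sets on which $x$ has substantial weight. We now let
\[
  V(x)=\frac1k\sum_{l\in X}x_l\,c_l(x),\qquad
  Y(x)=\frac1k\sum_{l\in X}x_l\,q_l(x),\qquad
  \hat U=U+V-\Lambda Y^2 .
\]
The term $V$ repairs the marginal values. The term $-\Lambda Y^2$ supplies
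extra diminishing returns between elements that both lie in overlaps.

To choose $\Lambda$, fix $x\in\D$ and let $J=\set{t:a_t(x)\geq\theta/2}$. By
Lemma \ref{lem:few}, $|J|<r$. For $t\notin J$ we have $w_t=1$ and $\xi(a_t)=0$
throughout a neighborhood of $x$. Near $x$, therefore, each of $m_i,c_i,q_i$
is one of finitely many fixed functions of fewer than $r$ of the variables
$a_t$. So there is a constant that bounds, in absolute value, all of these
functions and their first and second scaled derivatives on $\D$. We take
$\Lambda$ to be this constant. For the same reason, $|U|=O(1)$ on $\D$.

\begin{lemma}\label{lem:derivatives}
  On $\D$ we have, for all $i,j\in X$ (possibly equal),
  \[
    \hat U=U+O(\eta),\qquad
    \partial_i\hat U=m_i+O(\eta),\qquad
    \partial_j\partial_i\hat U=\partial_jm_i+\partial_ic_j-2\Lambda q_iq_j+O(\eta).
  \]
\end{lemma}
\begin{proof}
  Fix $x$ and $J$ as above. Unless $l$ lies in two of the sets indexed by $J$,
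  both $c_l$ and $q_l$ vanish in a neighborhood of $x$. At most
  $\binom r2\eta k$ elements lie in two such sets. Hence
  $\frac1k\sum_lx_lh_l=O(\eta)$ whenever $h_l$ is $c_l$, $q_l$, or a first or
  second derivative of one of these. The product rule now gives
  \begin{align*}
    V&=O(\eta), & \partial_iV&=c_i+O(\eta), &
    \partial_j\partial_iV&=\partial_jc_i+\partial_ic_j+O(\eta),\\
    Y&=O(\eta), & \partial_iY&=q_i+O(\eta), &
    \partial_j\partial_iY&=O(1).
  \end{align*}
  By the second line, $Y^2$ and $\partial_i(Y^2)$ are $O(\eta)$, while
  $\partial_j\partial_i(Y^2)=2q_iq_j+O(\eta)$. It remains to add
  $\partial_iU=m_i-c_i$ and
  $\partial_j\partial_iU=\partial_jm_i-\partial_jc_i$.
\end{proof}

The next lemma says that the leading terms satisfy the inequality required
for submodularity.

\begin{lemma}\label{lem:key}
  On $\D$ we have, for all $i,j\in X$ (possibly equal),
  \[ \partial_jm_i+\partial_ic_j-2\Lambda q_iq_j\leq m_im_j. \]
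\end{lemma}
\begin{proof}
  The claim is symmetric in $i$ and $j$, because
  $\partial_jm_i+\partial_ic_j=\partial_j\partial_iU+\partial_jc_i+\partial_ic_j$.
  Fix $x$, and call $t$ \emph{active} if $a_t(x)>\theta$. An inactive index has
  $w_t=1$ and $w_t'=0$.

  Suppose first that $T(i)$ and $T(j)$ each contain at least two active indices.
  Then $q_i,q_j\geq1$, so the left side is at most $0$ by the choice of
  $\Lambda$. The right side is nonnegative.

  Otherwise, we may assume that $T(j)$ contains at most one active index.
  Expanding $m_j$ shows that $c_j$ is the sum of the products
  $\prod_{t\in I}(w_t-1)$ over $I\sse T(j)$ with $|I|\geq2$. Each product has an
  inactive factor, which vanishes at $x$ together with its derivative. Hence
  $\partial_ic_j=0$. As $q_iq_j\geq0$, it suffices to bound
  \[ \partial_jm_i=\sum_{t\in T(i)\cap T(j)}w_t'\prod_{t'\in T(i)\sm\set{t}}w_{t'} . \]
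  If $T(i)\cap T(j)$ has no active index, this is $0$. If it has one, say $t$,
  then $m_j=w_t$, and the condition $w_t'\leq w_t^2$ gives
  $\partial_jm_i\leq w_tm_i=m_im_j$.
\end{proof}

\subsubsection{The Gluing Theorem}

The remaining errors are uniformly $O(\eta)$. We absorb them by adding a small
concave function of the total mass, a device also used in \cite{vondrak13}. We
choose this function to be unbounded, so that truncating at $1$ disposes of
all the sets outside $\D$.

\begin{theorem}\label{thm:gluing}
  Let $\W$ be a finite set of $\theta$-profiles, let $R\geq2$, and let
  $0<\eps\leq1$. There is $\eta>0$ with the following property. For every $k$,
  every $\eta$-disjoint family $(A_t)_{t\in T}$ of $k$-element sets, and every
  choice of profiles $w_t\in\W$, there is a valuation $f:2^X\to[0,1]$ such that
  \[ \left|f(S)-\left(1-e^{-U(S)}\right)\right|\leq\eps
     \qquad\text{whenever }|S|\leq Rk, \]
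  where $U$ is given by (\ref{eq:U}). Moreover, $f(\set{i})\leq(1+\eps)/k$ for
  all $i$, and the values of $f$ are rationals with a common denominator that
  is at most a constant times $k^2$.
\end{theorem}
\begin{proof}
  Set
  \[ \delta=\frac{\eps}{2\ln(1+R)},\qquad L=e^{2/\delta}+1,\qquad
     \mu=\frac{\delta}{2(1+L)^2}. \]
  Note that $\delta\leq\eps/2$ and $L\geq R$. Construct $\hat U$ for this value
  of $L$, and let $G=1-e^{-\hat U}$. By Lemmas \ref{lem:derivatives} and
  \ref{lem:key}, and since $U$ and the $m_i\geq0$ are bounded, there is a
  constant $C$ such that on $\D$
  \[ \left|G-(1-e^{-U})\right|\leq C\eta,\qquad \partial_iG\geq-C\eta,\qquad
     \partial_j\partial_iG\leq C\eta. \]
  Choose $\eta\leq r^{-2}$ with $C\eta\leq\mu$, and let $g=G+\delta\ln(1+s)$.
  Then $g(0)=0$, and on $\D$
  \begin{equation}\label{eq:strict}
    \partial_ig\geq\mu,\qquad \partial_j\partial_ig\leq-\mu .
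  \end{equation}
  Integrating $\partial_iG\geq-\mu$ from the origin gives
  $G\geq-\mu L\geq-\frac12$ on $\D$. Also $\delta\ln(1+s)\geq2$ when $s\geq L-2$.
  Therefore $g\geq\frac32$ whenever $L-2\leq s\leq L$.

  Let $M=\lceil4k^2/\mu\rceil$. For $|S|\leq Lk$, let $\bar g(S)$ be $g(S)$
  rounded down to a multiple of $1/M$. By (\ref{eq:strict}), $g$ satisfies the
  two inequalities (\ref{eq:local}) within $\D$ with slack $\mu/k$ and
  $\mu/k^2$. So $\bar g$ satisfies them as well. Define
  \[ f(S)=\begin{cases}\min\set{\bar g(S),1}&\text{if }|S|\leq Lk,\\
     1&\text{otherwise.}\end{cases} \]
  We check (\ref{eq:local}) for $f$. If $|S|+2\leq Lk$, then all the sets
  involved lie in $\D$, and truncating a monotone submodular function preserves
  both properties. Otherwise $s(S)\geq L-2$, and all the values involved equal
  $1$. Thus $f$ is a valuation.

  For $|S|\leq Rk$, the distance from $\bar g(S)$ to $1-e^{-U(S)}$ is at most
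  $\mu+\delta\ln(1+R)+1/M\leq\eps$. Truncation at $1$ cannot increase it.
  Finally, $\hat U=s$ near the origin, so $\partial_ig(0)=1+\delta$. Since $g$
  is concave in $x_i$ by (\ref{eq:strict}), we get
  $f(\set{i})\leq(1+\delta)/k$.
\end{proof}

\subsection{The Two Extreme Profiles}

The definition of a profile has two extreme cases. Equality in $w'\leq w^2$
suggests $w=1/(1-a)$, which makes the value grow linearly along $A_t$ and
produces a peak. Dropping quickly to $w=0$ produces a valley. We now smooth
these two choices.

Let $0<\theta\leq\frac1{10}$. Fix a smooth nondecreasing $\sigma:\RR\to[0,1]$
that equals $0$ on $(-\infty,\theta]$ and $1$ on $[2\theta,\infty)$. Let
$\zeta(a)=\int_0^a\sigma$, so that
\[ \max\set{a-2\theta,0}\leq\zeta(a)\leq\max\set{a-\theta,0}. \]
Define
\[ w^-(a)=1-\sigma(a),\qquad w^+(a)=\frac{1}{1-\zeta(a-\theta)} . \]
Both are $\theta$-profiles, since $(w^-)'\leq0$ and
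$(w^+)'(a)=\sigma(a-\theta)\,w^+(a)^2$. The following corollary is all that the
next section needs.

\begin{corollary}\label{cor:landscape}
  For each $0<\theta\leq\frac1{10}$ there is a positive
  $\eta\leq\lceil6/\theta\rceil^{-2}$ with the following property. For every
  $\eta$-disjoint family $(A_t)_{t\in T}$ of $k$-element sets and every
  $P\sse T$, there is a valuation $f_P:2^X\to[0,1]$, with singleton values at
  most $(1+\theta)/k$, such that:
  \begin{enumerate}
  \item[(a)] $f_P(A_t)\geq1-4\theta$ for all $t\in P$.
  \item[(b)] Let $|S|\leq3k$, and write $s=s(S)$, $z_t=\zeta(a_t(S))$ and
    $u=\sum_{t\in T}z_t$. Then $u\leq s$, and
    \[ f_P(S)\leq1+\theta-e^{u-s}\prod_{t\in P}(1-z_t). \]
  \end{enumerate}
\end{corollary}
\begin{proof}
  Apply Theorem \ref{thm:gluing} with $R=3$ and $\eps=\theta$, using $w^+$ for
  $t\in P$ and $w^-$ for $t\notin P$. Decrease $\eta$ if necessary. Let
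  $\varphi^+$ and $\varphi^-=-\zeta$ be the corresponding functions in
  (\ref{eq:U}).

  For (a), note that $a_{t'}(A_t)\leq\eta\leq\theta$ for all $t'\neq t$. Hence
  \[ U(A_t)=\int_0^1w^+(y)\,dy\geq\int_{3\theta}^1\frac{dy}{1-y+3\theta}
     =\ln\frac{1}{3\theta}, \]
  and $f_P(A_t)\geq1-3\theta-\theta$.

  For (b), the bound $u\leq s$ follows from Lemma \ref{lem:few} with $L=3$ and
  the upper bound on $\zeta$. Next, $w^+(y)-1$ vanishes for $y\leq2\theta$. For
  $y\geq2\theta$ it is at most $\zeta(y)/(1-\zeta(y))$, and $\zeta'(y)=1$. So
  \[ \varphi^+(a)\leq\int_0^a\frac{\zeta(y)\,\zeta'(y)}{1-\zeta(y)}\,dy
     =-\ln\bigl(1-\zeta(a)\bigr)-\zeta(a). \]
  In the product $e^{-U(S)}=e^{-s}\prod_te^{-\varphi_t(a_t)}$, each peak
  therefore contributes at least $(1-z_t)e^{z_t}$, and each valley contributes
  $e^{z_t}$.
\end{proof}

\section{Implications for Communication}

Each lower bound in this section turns a player's set $T_b$ into a choice of
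peaks and valleys. A common element gives a nearly perfect solution, so the
work lies in bounding the optimum when the sets are disjoint. Constants in
$2^{\Omega(n)}$ depend on the approximation ratio being ruled out. When we
quote a matching protocol, we assume that function values are rationals with
polynomially many bits. The functions of Theorem \ref{thm:gluing} satisfy this
assumption.

\subsection{One Function and a Matroid Constraint}

Alice holds a valuation $f$, Bob holds a matroid, and they seek an independent
set maximizing $f$. The algorithm of \cite{vondrak08,ccpv11} makes polynomially
many value and independence queries. It therefore gives a
$(1-1/e)$-approximation with polynomial communication. Badanidiyuru, Dobzinski
and Oren \cite{bdo12} ask what can be achieved under a matroid constraint with
demand queries. Our bound applies to these along with all other queries.

Alice will build peaks, and Bob will make them unreachable by giving them low
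rank. The matroid we need is an instance of the construction of Balcan and
Harvey \cite{bh18}. We include a short proof for our range of parameters.

\begin{lemma}\label{lem:matroid}
  Let $0<\theta<1$, $k\geq1/\theta$, $r=\lceil4/\theta\rceil$ and
  $\eta\leq\theta/(8r)$. For every $\eta$-disjoint family $(A_t)_{t\in T}$ of
  $k$-element sets and every $D\sse T$, there is a matroid of rank at most $k$
  in which $A_t$ has rank at most $\theta k$ for $t\in D$, and is independent
  for $t\notin D$.
\end{lemma}
\begin{proof}
  Let $\beta=\lfloor\theta k\rfloor\geq\theta k/2$, and define
  \[ H(S,J)=|S\cup A_J|-(k-\beta)|J|,\qquad
     \rho(S)=\min\Bigl\{k,\ \min_{J\sse D,\ |J|\leq r}H(S,J)\Bigr\}. \]
  Since $|A_J|\geq k|J|-\binom{|J|}{2}\eta k$, for $|J|\leq2r$ we have
  \begin{equation}\label{eq:H}
    H(S,J)\geq|S\sm A_J|+|J|(\theta/2-r\eta)k\geq|S\sm A_J|+|J|(\theta/4+\eta)k .
  \end{equation}
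  The function $\rho$ is integral and monotone, and $0\leq\rho(S)\leq|S|$. To
  show that it is a matroid rank function, it remains to prove
  $\rho(S)+\rho(S')\geq\rho(S\cup S')+\rho(S\cap S')$. This follows from
  monotonicity if $\rho(S)$ or $\rho(S')$ equals $k$. Otherwise, let $J$ and
  $J'$ attain the two minima. Then
  \[ H(S,J)+H(S',J')\geq H(S\cup S',J\cup J')+H(S\cap S',J\cap J'). \]
  The last term is at least $\rho(S\cap S')$. The one before it is at least
  $\rho(S\cup S')$: by definition if $|J\cup J'|\leq r$, and otherwise because
  it is at least $k$ by (\ref{eq:H}).

  If $t\in D$, then $\rho(A_t)\leq H(A_t,\set{t})=\beta$. If $t\notin D$, then
  $|A_t\sm A_J|\geq k-|J|\eta k$ for all $J\sse D$, so (\ref{eq:H}) gives
  $\rho(A_t)=k$.
\end{proof}

\begin{theorem}\label{thm:matroid}
  Fix $\eps>0$. If Alice holds a valuation and Bob holds a matroid on the same
  $n$ elements, then every $(1-1/e+\eps)$-approximation for maximizing the
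  valuation over the matroid costs $2^{\Omega(n)}$ bits.
\end{theorem}
\begin{proof}
  Let $\theta$ be small in terms of $\eps$. Take $\eta$ small enough for
  Corollary \ref{cor:landscape} and Lemma \ref{lem:matroid}. Lemma
  \ref{lem:design}(a) provides an $\eta$-disjoint family with
  $|T|=2^{\Omega(n)}$. Given $T_1,T_2\sse T$, Alice builds $f_{T_1}$, and Bob
  builds the matroid with $D=T\sm T_2$.

  If $t\in T_1\cap T_2$, then $A_t$ is independent and has value at least
  $1-4\theta$. If the sets are disjoint, then $T_1\sse D$. Every independent set
  $S$ then has $s\leq1$, and $z_t=0$ for all $t\in T_1$. By Corollary
  \ref{cor:landscape}(b), its value is at most $1+\theta-1/e$. Lemma
  \ref{lem:reduction} completes the proof.
\end{proof}

\subsection{Two Functions and a Cardinality Constraint}

Now Alice and Bob hold valuations $f_1$ and $f_2$, and seek a set of at most $k$
elements maximizing $f_1+f_2$. This is the two-player case of the
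\emph{combinatorial public projects} problem of \cite{pss08}. The greedy
algorithm achieves $1-1/e$ with value queries, and Dobzinski and Vondr\'ak
\cite{dv13} show that beating $3/4$ for public projects takes exponential
communication.

Peaks alone would not close this gap. One of Alice's peaks would be worth $1$
to her and $1-1/e$ to Bob. We need each of her peaks to be one of his valleys,
and we must also rule out compromises that mix several peaks.

\begin{lemma}\label{lem:cancel}
  In the setting of Corollary \ref{cor:landscape}, let $T_1,T_2\sse T$ be
  disjoint. Then every set $S$ with $|S|\leq k$ satisfies
  $f_{T_1}(S)+f_{T_2}(S)\leq2(1+\theta-1/e)$.
\end{lemma}
\begin{proof}
  The numbers $z_t$ are the same for both functions. By disjointness,
  \[ \prod_{t\in T_1}(1-z_t)+\prod_{t\in T_2}(1-z_t)
     \geq2-\sum_{t\in T_1}z_t-\sum_{t\in T_2}z_t\geq2-u . \]
  Since $0\leq u\leq s\leq1$, Corollary \ref{cor:landscape}(b) bounds the sum of
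  the two values by $2+2\theta-(2-u)e^{u-1}$. The function $(2-u)e^{u-1}$ is
  nondecreasing on $[0,1]$, and equals $2/e$ at $u=0$.
\end{proof}

Before stating the theorem, we note what this lemma says about the concave
closure. For one function, the relaxation $\max\set{f^+(x):x(X)\leq k}$ can be
rounded while keeping $8/9$ of its value \cite{bdo12}. With two functions the
advantage over the multilinear extension is gone.

\begin{prop}
  Over all ground sets, all $k\geq1$, and all nonzero valuations $f_1,f_2$, the
  infimum of
  \[ \frac{\max\set{f_1(S)+f_2(S):|S|\leq k}}
          {\max\set{f_1^+(x)+f_2^+(x):x(X)\leq k}} \]
  is $1-1/e$.
\end{prop}
\begin{proof}
  Every valuation satisfies $F\geq(1-1/e)f^+$, and pipage rounding turns a
  feasible $x$ into a feasible set of value at least $F_1(x)+F_2(x)$
  \cite{ccpv07}. So the ratio is at least $1-1/e$. Conversely, the rows and
  columns of a $k\times k$ grid form a $(1/k)$-disjoint family. For large $k$,
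  let $T_1$ index the rows and $T_2$ the columns, and take $f_b=f_{T_b}$. A
  random row and a random column both have all marginals equal to $1/k$, so the
  denominator is at least $2(1-4\theta)$. Lemma \ref{lem:cancel} bounds the
  numerator, and we let $\theta\to0$.
\end{proof}

We state the lower bound for every curvature, since this takes no extra work.
It matches the $(1-c/e-\eps)$-approximation of Sviridenko, Vondr\'ak and Ward
\cite{svw17}, which uses polynomially many value queries. Unrestricted
valuations are the case $c=1$.

\begin{theorem}\label{thm:sum}
  Fix $\eps>0$ and $0<c\leq1$. If two players hold valuations of curvature at
  most $c$ on the same $n$ elements, then every $(1-c/e+\eps)$-approximation for
  maximizing their sum subject to a cardinality constraint costs
  $2^{\Omega(n)}$ bits.
\end{theorem}
\begin{proof}
  Take $\theta$, $\eta$ and the family as in the proof of Theorem
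  \ref{thm:matroid}, and let the cardinality bound be $k$. Player $b$ builds
  \[ f_b(S)=c\,f_{T_b}(S)+(1-c)(1+\theta)\frac{|S|}{k} . \]
  Its singleton values are at most $(1+\theta)/k$ and its marginal values are at
  least $(1-c)(1+\theta)/k$, so its curvature is at most $c$. If
  $t\in T_1\cap T_2$, then $A_t$ has total value at least $2(1-4\theta)$. If the
  sets are disjoint, Lemma \ref{lem:cancel} bounds the optimum by
  $2(1+\theta-c/e)$. Now apply Lemma \ref{lem:reduction}.
\end{proof}

The same bound holds for any larger number of players, since the others may
hold the zero function.

\subsection{Submodular Welfare}

In \emph{submodular welfare}, each of $p$ bidders holds a valuation $f_b$, and
the goal is to choose disjoint bundles $S_b$ maximizing $\sum_bf_b(S_b)$. In
\emph{max-min allocation}, the objective is $\min_bf_b(S_b)$. For welfare,
$1-1/e$ is not the threshold: Feige and Vondr\'ak \cite{fv10} beat it by
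rounding the configuration LP, which is the relaxation by concave closures (see
also \cite{improved26}). They also give an instance on which the integrality gap
of this LP is about $0.782$. For communication, the previous lower bound for both
objectives is at ratio $1-\frac1{2e}$ \cite{dv13}.

Here we use peaks only. When the sets $T_b$ are disjoint, peaks of different
bidders intersect like independent random sets, and each bidder combines them
by a product formula. This reproduces the essential features of the gap
instance of \cite{fv10}. We give a self-contained analysis, which begins by
bounding the product by a sum. Set
\[ \lambda=\tfrac14,\qquad \kappa=1-\lambda+\lambda\ln\lambda=0.403426\ldots, \]
and
\[ \Psi(z)=\begin{cases}
     \lambda\bigl(-\ln(1-z)-z\bigr)&\text{if }0\leq z\leq1-\lambda,\\
     (1-\lambda)z-\kappa&\text{if }1-\lambda\leq z\leq1.
   \end{cases} \]
The two pieces agree in value and slope at $1-\lambda$. Thus $\Psi$ is
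differentiable, convex and nondecreasing, with $\Psi(0)=0$ and $\Psi(1)<1$.

\begin{lemma}\label{lem:tangent}
  If $z_1,\dots,z_j\in[0,1]$ and $u=\sum_lz_l\leq s$, then
  \[ 1-e^{u-s}\prod_l(1-z_l)\leq\kappa+\lambda s+\sum_l\Psi(z_l). \]
\end{lemma}
\begin{proof}
  The line $\kappa+\lambda y$ is tangent to the concave function $1-e^{-y}$. If
  every $z_l$ is at most $1-\lambda$, the claim is the inequality
  $1-e^{-y}\leq\kappa+\lambda y$ at $y=s-u-\sum_l\ln(1-z_l)$. Otherwise, say
  $z_1>1-\lambda$. The left side equals
  \[ z_1+(1-z_1)\Bigl(1-e^{u-s}\prod_{l>1}(1-z_l)\Bigr)
     \leq z_1+\lambda(s-z_1)=\kappa+\lambda s+\Psi(z_1). \qedhere \]
\end{proof}

The bidders compete for items, so they cannot all obtain most of a peak. The
next lemma converts this competition into a bound on the sum.

\begin{lemma}\label{lem:majorize}
  Let $1\geq z_1\geq\dots\geq z_N\geq0$, and suppose that
  $\sum_{l\leq j}z_l\leq p\bigl(1-(1-1/p)^j\bigr)$ for every $j\leq N$. Then
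  \[ \sum_l\Psi(z_l)\leq1+p\int_0^1\frac{\Psi(z)}{z}\,dz . \]
\end{lemma}
\begin{proof}
  Let $y_l=(1-1/p)^{l-1}$. The hypothesis says that all partial sums of
  $y_l-z_l$ are nonnegative. The numbers $\Psi'(z_l)$ are nonnegative and
  nonincreasing, so convexity and summation by parts give
  \[ \sum_l\bigl(\Psi(y_l)-\Psi(z_l)\bigr)\geq\sum_l\Psi'(z_l)(y_l-z_l)\geq0 . \]
  Since $y_l\leq e^{-(l-1)/p}$, we have
  $\sum_l\Psi(y_l)\leq\Psi(1)+p\int_0^\infty\Psi(e^{-\tau})\,d\tau$. Substitute
  $z=e^{-\tau}$.
\end{proof}

Write $\Li(y)=\sum_{m\geq1}y^m/m^2$, so that $\Li(3/4)=0.978469\ldots$. The
constant produced by these two lemmas is
\[ \gamma=\kappa+\lambda+\int_0^1\frac{\Psi(z)}{z}\,dz
   =\kappa+\lambda+\lambda\,\Li(1-\lambda)+\kappa\ln(1-\lambda)
   =0.78198\ldots \]

\begin{theorem}\label{thm:welfare}
  For every fixed $\alpha>\gamma$, and in particular for $\alpha=0.782$, there is
  a constant $p$ such that every $\alpha$-approximation for submodular welfare
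  with $p$ bidders and $n$ items costs $2^{\Omega(n)}$ bits. The same holds for
  max-min allocation.
\end{theorem}
\begin{proof}
  Let $\theta$ be small in terms of $\alpha-\gamma$, and take $\eta$ from
  Corollary \ref{cor:landscape}. Let $p=\lceil2/\eta\rceil$ and
  $r=\lceil6/\theta\rceil$, and note that $1/p\leq\theta$. Take the partitions of
  Lemma \ref{lem:design} with $j_0=pr$. Bidder $b$ applies Corollary
  \ref{cor:landscape} to the family $(A_{t,b})_{t\in T_b}$, making every set a
  peak, and obtains a valuation $f_b$.

  If some $t$ lies in every $T_b$, then the partition $(A_{t,b})_b$ gives each
  bidder value at least $1-4\theta$.

  Now let the sets $T_b$ be pairwise disjoint, and fix an allocation $(S_b)$.
  Write $s_b=|S_b|/k$, so that $\sum_bs_b\leq p$. Call a bidder \emph{small} if
  $s_b\leq3$. For a small bidder $b$ and $t\in T_b$, let
  $z_t=\zeta(|S_b\cap A_{t,b}|/k)$. Let $z_t=0$ for all other $t$. This is well
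  defined because the $T_b$ are disjoint. We claim that every bidder satisfies
  \begin{equation}\label{eq:bidder}
    f_b(S_b)\leq\theta+\kappa+\lambda s_b+\sum_{t\in T_b}\Psi(z_t).
  \end{equation}
  For small bidders, this is Corollary \ref{cor:landscape}(b) combined with Lemma
  \ref{lem:tangent}. For the others, it holds because $\kappa+3\lambda>1$.

  By Lemma \ref{lem:few}, each bidder has fewer than $r$ indices with $z_t>0$, so
  there are fewer than $j_0$ in total. Take any $j\geq1$ of them, and let $Z$ be
  the union of the corresponding sets $A_{t,b}$. These sets come from different
  partitions. Each of the chosen $z_t$ is at most $|S_b\cap A_{t,b}|/k-\theta$.
  Applying Lemma \ref{lem:few} to each bidder, we see that their sum is at most
  \[ \sum_b\frac{|S_b\cap Z|}{k}+\frac{\theta j}{4}-\theta j
     \leq\frac{|Z|}{k}-\frac{3\theta}{4}
     \leq p\bigl(1-(1-1/p)^j\bigr). \]
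  The first inequality uses disjointness of the bundles, and the second uses
  Lemma \ref{lem:design}(b). Thus Lemma \ref{lem:majorize} applies to the nonzero
  $z_t$. Summing (\ref{eq:bidder}) over the bidders gives
  \[ \sum_bf_b(S_b)\leq p(\gamma+\theta)+1\leq p(\gamma+2\theta). \]
  In particular, some bidder has value at most $\gamma+2\theta$. For small
  $\theta$ we have $\alpha(1-4\theta)>\gamma+2\theta$, and Lemma
  \ref{lem:reduction} applies to both objectives.
\end{proof}

\paragraph{Conclusion}
A monotone submodular function can be made nearly as high or nearly as low as
its range allows, independently, on exponentially many nearly disjoint sets. As
a result, the ratio $1-1/e$ obtained from the multilinear extension cannot be
improved by any constant with subexponential communication, once a function is
separated from its matroid or split into two summands. For submodular welfare
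the exact threshold remains open. It would be interesting to know whether it
equals the integrality gap of the concave closure relaxation. Our construction
needs each bundle to be a small fraction of the ground set, so the case of two
bidders appears to call for a different idea.

\end{document}
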